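# The size of a Benjamini-Hochberg burst under an arbitrary Gaussian correlation matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

With correlated test statistics, the false discovery proportion (FDP) of the Benjamini-Hochberg (BH) procedure can occasionally be far above its nominal value. We ask how large the burst that occurs once in $N$ experiments is. In the Gaussian two-group model we find its size, up to constant factors, for every correlation matrix, every number of tests and all $N$ above a fixed constant. The answer is a minimum over sets of tests: each deleted test costs one unit, and the remaining tests contribute through their summed correlations, summed squared correlations and largest eigenvalue. The formula yields necessary and sufficient conditions for bursts to be rare, and for them to be exponentially rare. It also shows that every correlation matrix bursts, to within constants and at all frequencies at once, like some one-factor model with independent noise.

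## 1. Introduction

The procedure of Benjamini and Hochberg (1995) targets the false discovery rate (FDR), the mean of the FDP. Kluger and Owen (2024) call the procedure *bursty* when the FDP nevertheless has a long right tail. They prove a central limit theorem (CLT) for the FDP conditionally on the latent variable of a factor model. From it and from simulations they conclude that many strong, long-range correlations cause bursts.

A burst has both a size and a frequency, and a conditional CLT holds the source of the burst fixed. We therefore ask for the return levels of the FDP. Given the correlation matrix, how large an FDP is seen once in $N$ repetitions of the experiment? And can a general correlation matrix produce a pattern of bursts that no simple factor model produces?

Most of what is known about the distribution of the FDP is asymptotic. There are CLTs under independence (Neuvial, 2008; Izmirlian, 2020) and under conditions on averages of powers of the correlations (Delattre and Roquain, 2016). Finner, Dickhaus and Roters (2007) treat exchangeable statistics, and Fan, Han and Gu (2012) approximate the FDP at a fixed threshold through principal factors. Sun (2026) finds the standard deviation of the limiting two-sided FDP in a factor model as the loadings shrink to zero. Roquain and Villers (2011) give exact finite-sample formulas under independence and equicorrelation. For general matrices, the variance of the number of false discoveries at a fixed threshold is well understood (Owen, 2005; Schwartzman and Lin, 2011).

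A recent line of work concerns the worst case of the FDR. Dobriban (2026) and Lei (2026) show that Gaussian dependence can inflate it. Wei (2026) bounds it uniformly over correlation matrices, and Shang and Guo (2026) bound it for slowly decaying correlations. To our knowledge, no earlier result gives matching upper and lower bounds on the tail of the FDP for a given general matrix.

We make the following contributions.

1. We give such bounds, for one-sided and two-sided tests, with no mixing, factor, sign or rank condition.
2. We deduce the order of every moment of the FDP about its nominal value, and exact criteria for bursts to be rare or exponentially rare.
3. We list the possible shapes of the tail, and show that one-factor models realize all of them.

These results are sharp in order only. The constants depend on the BH level, the nonnull proportion and the effect size, which we hold fixed.

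The main work is in the lower bound. A concave program selects a set of tests to delete, together with a random shift of the test statistics that has small relative entropy. We show that this shift raises the FDP even though it also moves the BH threshold. The upper bound uses an inequality of the type of Hanson and Wright (1971). The form of the answer has precedents in the two-sided estimates for Rademacher sums (Montgomery-Smith, 1990), where the largest coefficients are likewise split off, and for Gaussian chaoses (Latała, 2006).

Section 2 gives the model and defines the burst profile of a matrix. Section 3 states the theorems. Section 4 has corollaries for general matrices, Section 5 treats factor models and Section 6 is a discussion. The theorems are proved in the supplement that follows the references.

## 2. Setup and definitions

### 2.1 Two-group mixture model

Fix $q,\pi_1\in(0,1)$ and $\mu>0$, and put $\pi_0=1-\pi_1$. Let $\Gamma=(\rho_{ij})$ be any $m\times m$ correlation matrix, possibly singular. Let $Z\sim\mathcal N(0,\Gamma)$, and let $H_1,\dots,H_m$ be iid $\mathrm{Bern}(\pi_1)$ and independent of $Z$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail function, and $z_t=\bar\Phi^{-1}(t)$. The *one-sided model* has $p$-values
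$$P_i=\bar\Phi(\mu H_i+Z_i).$$
This is the model of Kluger and Owen (2024) with fixed $\pi_1$ and no restriction on $\Gamma$. The *two-sided model* has $P_i=2\bar\Phi(|\mu\zeta_iH_i+Z_i|)$, where the $\zeta_i$ are further independent uniform signs. We use the one-sided model unless we say otherwise.

Throughout, $c$ and $C$ are positive constants that depend only on $(q,\pi_1,\mu)$ and may change between occurrences. We write $A\asymp A'$ for $cA'\le A\le CA'$.

### 2.2 The BH procedure

For $r\in\{0,1\}$ let
$$\hat F_r(t)=\frac1m\sum_{i=1}^m I\{H_i=r,\ P_i\le t\},\qquad F_r(t)=\pi_r\bar\Phi(z_t-r\mu),\qquad D_r=\hat F_r-F_r.$$
Put $\hat G=\hat F_0+\hat F_1$ and $G=F_0+F_1$. BH at level $q$ rejects the hypotheses with $P_i\le\hat\tau$, where $\hat\tau=\max\{t\in[0,1]:\hat G(t)\ge t/q\}\le q$. The FDP is the fraction of rejections that are null, or zero if there are no rejections. Since $\hat G(\hat\tau)=\hat\tau/q$ and $F_0(t)=\pi_0t$, we have the standard identity
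$$\mathrm{FDP}-\pi_0q=\frac{q}{\hat\tau}\,D_0(\hat\tau)\qquad\text{when }\hat\tau>0.\tag{1}$$
We measure bursts from the nominal value $\pi_0q$, which is the FDR under independence.

### 2.3 The Simes point and a focal interval

The derivative $G'(t)=\pi_0+\pi_1e^{\mu z_t-\mu^2/2}$ decreases from $+\infty$. So $\psi(t)=G(t)-t/q$ is concave and has a unique positive zero $\tau_*<q$, the Simes point. Like Kluger and Owen, we work on a focal interval $[a,b]$ around it. We take
$$a=\min\{\tau_*/2,\bar\Phi(\mu)\},\qquad b=(1+q)/2.$$
With $\kappa=\psi(a)/(\tau_*-a)>0$, concavity gives
$$\psi(t)\ge\kappa(\tau_*-t)\ \text{ on }[a,\tau_*],\qquad \psi(t)\le-\kappa(t-\tau_*)\ \text{ on }[\tau_*,1].\tag{2}$$

### 2.4 The burst profile

For $S\subseteq[m]=\{1,\dots,m\}$, let $\Gamma_S$ be the corresponding principal submatrix. Let $\lambda(S)$ be its largest eigenvalue, and put
$$\sigma(S)^2=\sum_{i,j\in S}(\rho_{ij}+\rho_{ij}^2).$$
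Both quantities are zero when $S$ is empty.

**Definition 2.1.** The *burst profile* of $\Gamma$ is
$$B(x)=\frac1m\min_{S\subseteq[m]}\Big\{|S^c|+\sqrt x\,\sigma(S)+x\,\lambda(S)\Big\},\qquad x\ge1.$$

Fix unit vectors $\mathbf e_1,\dots,\mathbf e_m\in\mathbb R^m$ with $\langle\mathbf e_i,\mathbf e_j\rangle=\rho_{ij}$. The matrix $T_S=\sum_{i\in S}\mathbf e_i\mathbf e_i^{\mathsf T}$ has the same nonzero eigenvalues as $\Gamma_S$. With $\|\cdot\|_F$ the Frobenius norm,
$$\sigma(S)^2=\Big|\sum_{i\in S}\mathbf e_i\Big|^2+\|T_S\|_F^2,\qquad \max\{\sqrt{|S|},\lambda(S)\}\le\|\Gamma_S\|_F\le\sigma(S)\le\sqrt{2m\lambda(S)}.\tag{3}$$

**Proposition 2.1.**

(i) *$B(x)$ is nondecreasing, $B(x)/x$ is nonincreasing, and $\min\{1,\sqrt{x/m}\}\le B(x)\le1$.*

(ii) *$\sigma([m])/\sqrt2\le mB(1)\le2\sigma([m])$.*

(iii) *For $\theta\in[0,1]^m$ let $T_\theta=\sum_i\theta_i\mathbf e_i\mathbf e_i^{\mathsf T}$ and $\sigma(\theta)^2=|\sum_i\theta_i\mathbf e_i|^2+\|T_\theta\|_F^2$. The minimum of the convex function $\sum_i(1-\theta_i)+\sqrt x\,\sigma(\theta)+x\|T_\theta\|_{\rm op}$ lies between $mB(x)/3$ and $mB(x)$.*

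*Proof.* (i) Each function in the minimum has the two monotonicity properties, and $S=\emptyset$ gives $B\le1$. By (3), $mB(x)\ge\min_{0\le n\le m}(m-n+\sqrt{xn})$. This function of $n$ is concave, so its minimum is at an endpoint.

(ii) The upper bound follows from (3). The number $\sigma(S)$ is the length of the sum over $S$ of the vectors $(\mathbf e_i,\mathbf e_i\mathbf e_i^{\mathsf T})$, each of length $\sqrt2$. Hence $\sigma([m])\le\sigma(S)+\sqrt2|S^c|$.

(iii) Indicator vectors give the upper bound. Given $\theta$, let $n=\sum_i(1-\theta_i)$ and $S=\{i:\theta_i\ge1/2\}$. Then $|S^c|\le2n$ and $T_S\preceq2T_\theta$. The numbers $d_i=I\{i\in S\}-\theta_i$ satisfy $d_i^2\le\theta_i(1-\theta_i)$, so $|\sum_id_i\mathbf e_i|^2\le n\|T_\theta\|_{\rm op}$ by Cauchy-Schwarz. Thus $\sqrt x\,\sigma(S)\le2\sqrt x\,\sigma(\theta)+(n+x\|T_\theta\|_{\rm op})/2$. Adding the three bounds finishes the proof. ∎

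By part (iii), the profile can be computed to within a factor of three without searching over subsets.

## 3. Statement of the theorems

**Theorem 3.1.** *In the one-sided model with $q<1/2$, there are constants $c,C>0$, depending only on $(q,\pi_1,\mu)$, such that for every $m\ge1$, every correlation matrix $\Gamma$ and every $x\ge1$,*
$$\Pr\big(|\mathrm{FDP}-\pi_0q|>C\,B(x)\big)\le e^{-x}\tag{4}$$
*and*
$$\Pr\big(\mathrm{FDP}-\pi_0q\ge c\,B(x)\big)\ge e^{-Cx}.\tag{5}$$

*Proof.* See Sections S.2 and S.3. ∎

The three terms of $B$ have separate meanings. A deleted test changes any count by at most one, however it is correlated with the rest. The retained tests fluctuate on the Gaussian scale $\sqrt x\,\sigma(S)$. They can also be overdispersed by a large value of their leading factor, which contributes $x\lambda(S)$. Inequality (5) says that, once $S$ is optimized, this accounting is never wasteful, and that the deviation occurs in the harmful direction.

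Two-sided $p$-values do not respond at first order to a common shift, and the summed correlations drop out.

**Theorem 3.2.** *In the two-sided model, (4) and (5) hold for every $q\in(0,1)$, with $\sigma(S)$ replaced by $\|\Gamma_S\|_F$ in the definition of $B$.*

*Proof.* See Section S.4. ∎

## 4. Corollaries for general correlation matrices

In this section and the next we assume the setting of Theorem 3.1. Let $Q(N)=\inf\{y:\Pr(\mathrm{FDP}>y)\le1/N\}$ be the one-in-$N$ value of the FDP, and let $\|\cdot\|_p$ be the $L^p$ norm.

**Corollary 4.1 (Return levels and moments).** *There is $N_0=N_0(q,\pi_1,\mu)$ such that, for all $m$, $\Gamma$, $N\ge N_0$ and $p\ge1$,*
$$Q(N)-\pi_0q\asymp B(\log N),\qquad \|(\mathrm{FDP}-\pi_0q)_+\|_p\asymp\|\mathrm{FDP}-\pi_0q\|_p\asymp B(p).$$

*Proof.* Take $C\ge1$ in Theorem 3.1 and $N_0=e^{2C}$. For the first claim, use (4) with $x=\log N$ and (5) with $x=(\log N)/(2C)$. The latter value has $B(x)\ge B(\log N)/(2C)$.

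The lower bound on the moments is (5) with $x=p$. For the upper bound let $Y=|\mathrm{FDP}-\pi_0q|/(CB(p))$. For $u\ge1$ we have $B(up)\le uB(p)$, so $\Pr(Y>u)\le e^{-up}$. Hence $\mathbb EY^p\le1+\int_0^\infty pu^{p-1}e^{-up}\,du\le2$. ∎

**Corollary 4.2 (When bursts are rare).** *For all $m$ and $\Gamma$,*
$$\mathbb E(\mathrm{FDP}-\pi_0q)^2\asymp\frac1{m^2}\sum_{i,j}(\rho_{ij}+\rho_{ij}^2).$$
*Along any sequence of correlation matrices, $\Pr(\mathrm{FDP}\ge\pi_0q+\delta)\to0$ for all $\delta>0$ if and only if $m^{-2}\sum_{i,j}\rho_{ij}^2\to0$.*

*Proof.* Combine Corollary 4.1 with Proposition 2.1. For the second claim, note that the FDP is bounded and that $0\le m^{-2}\sum\rho_{ij}\le(m^{-2}\sum\rho_{ij}^2)^{1/2}$. ∎

The last condition is known to characterize convergence of the empirical distribution of the $Z_i$ (Delattre and Roquain, 2016; Azriel and Schwartzman, 2015), and its sufficiency follows from that. Its necessity means that the adaptive threshold of BH cannot cancel the effect of any strong dependence.

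Exponential rarity is governed by a different quantity, the trimmed eigenvalue $\Lambda(\epsilon)=\min\{\lambda(S):|S^c|\le\epsilon m\}$.

**Corollary 4.3 (When bursts are exponentially rare).** *For $0<\epsilon<1$,*
$$\Pr(\mathrm{FDP}>\pi_0q+C\epsilon)\le e^{1-\epsilon^2m/\Lambda(\epsilon)},\qquad \Pr(\mathrm{FDP}\ge\pi_0q+c\epsilon)\ge e^{-C(1+\epsilon m/\Lambda(\epsilon))}.$$
*Hence, as $m\to\infty$, $\limsup m^{-1}\log\Pr(\mathrm{FDP}\ge\pi_0q+\delta)<0$ for all $\delta>0$ if and only if $\Lambda(\epsilon)$ stays bounded for each $\epsilon$.*

*Proof.* The first bound is trivial unless $x=\epsilon^2m/\Lambda(\epsilon)\ge1$, and then $B(x)\le4\epsilon$ by (3). For the second, use $B(x)\ge\min\{\epsilon,x\Lambda(\epsilon)/m\}$ with $x=1+\epsilon m/\Lambda(\epsilon)$. ∎

For an example, take independent blocks of size $s$ with within-block correlation $\rho\ge0$, and put $\lambda=1+(s-1)\rho$. Cauchy-Schwarz over the $m/s$ blocks gives $\sigma(S)^2\ge(1-\rho)|S|+\rho s|S|^2/m\ge\lambda|S|^2/m$. With (3), this yields $B(x)\asymp\min\{1,\sqrt{x\lambda/m}\}$. The whole upper tail is that of about $m/\lambda$ independent tests, for any block size.

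## 5. Burstiness in one-factor models

Let $Z_i=L_iW+(1-L_i^2)^{1/2}\varepsilon_i$, with $W,\varepsilon_1,\dots,\varepsilon_m$ iid $\mathcal N(0,1)$. Writing $\ell(S)=\sum_{i\in S}L_i^2$, we have
$$\ell(S)\le\lambda(S)\le\ell(S)+1,\qquad \Big|\sum_{i\in S}L_i\Big|\le\sigma(S)\le\Big|\sum_{i\in S}L_i\Big|+\ell(S)+\sqrt{2m}.\tag{6}$$

### 5.1 Three models with comparable mean squared error

Let $m$ be even, $m^{-1/2}\le\epsilon\le1/2$ and $1\le x\le m$. The profiles below follow from (6) and Proposition 2.1(i). For the upper bounds, keep all tests or none in the first two rows, and delete the loaded tests in the third. The last column follows from Theorem 3.1, for a small fixed $\delta$ and $\epsilon\to0$.

| Loadings $L_i$ | Order of $B(x)$ | $\Pr(\mathrm{FDP}\ge\pi_0q+\delta)$ |
|---|---|---|
| all equal to $\epsilon$ | $\min\{1,\epsilon\sqrt x\}$ | $e^{-\Theta(1/\epsilon^2)}$ |
| half $\sqrt\epsilon$, half $-\sqrt\epsilon$ | $\min\{1,\epsilon x\}$ | $e^{-\Theta(1/\epsilon)}$ |
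| $1/\sqrt2$ on $\lceil\epsilon m\rceil$ tests, otherwise $0$ | $\epsilon+\sqrt{x/m}$ | $e^{-\Theta(m)}$ |

All three have mean squared error of order $\epsilon^2$. The second is the most prone to large bursts, although its correlations are all weak and average to nearly zero. The third is the least prone, although it alone has strong correlations. It also shows that deletion cannot be dropped from the definition of $B$: there $S=[m]$ gives a value of order $\epsilon x$.

### 5.2 One factor produces every profile

The next result shows that Proposition 2.1(i) lists all the constraints on a profile, up to constants.

**Proposition 5.1.** *Let $m\ge2$. Let $\beta:[1,m]\to(0,1]$ be nondecreasing, with $\beta(x)/x$ nonincreasing and $\beta(x)\ge\sqrt{x/m}$. Then some one-factor model with all $L_i^2\le1/2$ has $\beta/3\le B\le7\beta$ on $[1,m]$.*

*Proof.* For $u\in[0,1]$ let $\Omega(u)=\sup_{1\le x\le m}(\beta(x)-u)_+/x$. This function is convex, nonincreasing and 1-Lipschitz. It satisfies $\Omega(1)=0$ and $\Omega(\beta(x))\le\beta(x)/x$.

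Let $n=\lfloor m/2\rfloor$. For $j\le n$, give the $j$th pair of tests the loadings $\pm l_j$, where $l_j\ge0$ and
$$2l_j^2=n\big\{\Omega((j-1)/n)-\Omega(j/n)\big\}\le1.$$
A leftover test gets loading zero. The $l_j$ are nonincreasing by convexity.

Deleting the first $j=\lceil n\beta(x)\rceil$ pairs leaves $\sum_SL_i=0$ and $\ell(S)=n\Omega(j/n)\le n\beta(x)/x$. By (6),
$$mB(x)\le4n\beta(x)+2+\sqrt{2xm}+x\le7m\beta(x).$$
Conversely, deleting any $d\le n$ tests leaves $\ell(S)\ge n\Omega(d/n)\ge(n\beta(x)-d)/x$. So $d+x\lambda(S)\ge n\beta(x)$, which also holds when $d>n$. Finally, $n\ge m/3$. ∎

**Corollary 5.1.** *For every $m\times m$ correlation matrix $\Gamma$ there is a one-factor model $\Gamma'$ on $m$ tests, with independent noise and all $L_i^2\le1/2$, such that*
$$Q_\Gamma(N)-\pi_0q\asymp Q_{\Gamma'}(N)-\pi_0q\qquad\text{for all }N\ge N_0.$$

*Proof.* The case $m=1$ is trivial. Otherwise apply Proposition 5.1 to the profile of $\Gamma$, note that all profiles equal one for $x\ge m$, and use Corollary 4.1. ∎

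## 6. Discussion

The results give a precise form to the conclusion of Kluger and Owen (2024). Bursts of fixed size keep a nonvanishing probability exactly when the mean squared correlation does not vanish. Corollary 5.1 supports their choice of model, since factor models display every possible relation between the size and the frequency of bursts. Among matrices for which bursts are rare, however, second moments say little about how rare they are. The one-in-$N$ burst can be anywhere from order one to order $\log N$ times the root mean squared error.

We centered the FDP at $\pi_0q$. Since $|\mathrm{FDR}-\pi_0q|\le CB(1)$, the bound (4) also holds about the FDR. So does (5) once $B(x)/B(1)$ exceeds a constant. For one-sided tests with all $\rho_{ij}\ge0$ it does so for every $x$, because then $\mathrm{FDR}\le\pi_0q$ (Benjamini and Yekutieli, 2001).

Our constants are not suitable for numerical use, and we have not tracked them as $\pi_1\to0$. Kluger and Owen found that sparsity makes bursts worse. The analogue of $B$ in that regime remains open.

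---

# Supplement: proofs of Theorems 3.1 and 3.2

## S.1 Background needed for the proofs

We use four standard facts. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^m$.

**(F1)** (Pisier, 1986.) For Lipschitz $F$ and $p\ge2$, $\|F(g)-\mathbb EF(g)\|_p\le C\sqrt p\,\big\||\nabla F(g)|\big\|_p$, with $C$ absolute.

**(F2)** (Mehler's formula.) Let $(Y_1,Y_2)$ be standard bivariate normal with correlation $\rho$, and let $|f_1|,|f_2|\le1$. Then $\operatorname{cov}(f_1(Y_1),f_2(Y_2))$ is at most $|\rho|$ in absolute value. It differs from $\rho\,\mathbb E[Y_1f_1(Y_1)]\,\mathbb E[Y_2f_2(Y_2)]$ by at most $\rho^2$.

**(F3)** (Hoeffding's lemma.) If $0\le Y\le1$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2/8}$ for all real $\theta$.

**(F4)** The relative entropy $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is convex in $\mathbb Q$. For any event $E$, $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.

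## S.2 Proof of the upper bound in Theorem 3.1

### S.2.1 Counts at a fixed threshold

For smooth $f$, bounds like the next one come from iterating (F1), as in Adamczak and Wolff (2015). Nourdin and Nualart (2020) prove related bounds for rough $f$ at fixed $p$. We need indicators and the dependence on $p$. We treat the rough part by adapting the heat flow proof of the Brascamp-Lieb inequality (Carlen, Lieb and Loss, 2004; see also Chen, Dafnis and Paouris, 2015), starting each coordinate at its own time.

**Lemma S.1.** *For measurable $f:\mathbb R\to[0,1]$, $S\subseteq[m]$ and $p\ge2$,*
$$\Big\|\sum_{i\in S}\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big\|_p\le C\big(\sqrt p\,\sigma(S)+p\,\lambda(S)\big).$$
*If $f$ is even, $\sigma(S)$ may be replaced by $\|\Gamma_S\|_F$.*

*Proof.* We may take $S=[m]$, and we write $\sigma,\lambda$ for $\sigma(S),\lambda(S)$.

**A time for each coordinate.** For $0\le t\le\lambda$, let $\Pi_t$ project onto the eigenvectors of $\Gamma$ with eigenvalue greater than $\lambda-t$. Let $\mathbb W$ be a Brownian motion in $\mathbb R^m$ with filtration $(\mathcal F_t)$. The process $Z(t)=\int_0^t\Pi_s\,d\mathbb W_s$ has covariance matrix $(\Gamma-(\lambda-t)I)_+$, so we may take $Z=Z(\lambda)$.

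Define $t_i$ by $\operatorname{var}Z_i(t_i)=1/2$. Put $r_i=\sum_j\rho_{ij}^2$ and $w_i=4r_i$. For $t\ge t_i$, Cauchy-Schwarz gives
$$\tfrac12\le\operatorname{var}Z_i(t)\le(\Gamma\Pi_t)_{ii}\le\sqrt{r_i(\Pi_t)_{ii}}.$$
Since also $\int_{t_i}^\lambda(\Pi_t)_{ii}\,dt=1/2$, we obtain
$$w_i(\Pi_t)_{ii}\ge1\ \text{ for }t\ge t_i,\qquad \lambda-t_i\le2r_i.\tag{S1}$$

Let $Y_i=Z_i(t_i)$, and let $\tilde f$ be the convolution of $f$ with the $\mathcal N(0,1/2)$ density. Then $\mathbb E[f(Z_i)\mid\mathcal F_{t_i}]=\tilde f(Y_i)$, and $|\tilde f'|,|\tilde f''|\le1$.

**The rough part.** Fix $\theta\in\mathbb R$ and let $M_i(t)=\mathbb E[e^{\theta w_if(Z_i)}\mid\mathcal F_t]$. This is a continuous martingale, bounded above and away from zero. For $t<\lambda$ it is a smooth function of $Z_i(t)$, so $dM_i=M_i\beta_i\,dZ_i$ for an adapted scalar process $\beta_i$. Put
$$M(t)=\prod_i\Big(\frac{M_i(t\vee t_i)}{M_i(t_i)}\Big)^{1/w_i},\qquad \alpha_i(t)=\frac{\beta_i(t)}{w_i}I\{t>t_i\}.$$
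By Itô's formula, $M$ has drift
$$\frac M2\Big(|\Pi_t\alpha|^2-\sum_iw_i(\Pi_t)_{ii}\,\alpha_i^2\Big),$$
which is nonpositive by (S1). As $M$ is bounded and continuous, $\mathbb EM(\lambda)\le M(0)=1$.

By (F3), $M_i(t_i)^{1/w_i}\le\exp(\theta\tilde f(Y_i)+\theta^2w_i/8)$. Hence $\xi=\sum_i(f(Z_i)-\tilde f(Y_i))$ satisfies $\mathbb Ee^{\theta\xi}\le\exp(\theta^2\|\Gamma\|_F^2/2)$ for all $\theta$. It follows that $\|\xi\|_p\le C\sqrt p\,\|\Gamma\|_F$.

**The smooth part.** Let $\Xi$ be the covariance matrix of $Y$. We need three bounds on it.

- For $v\in\mathbb R^m$, $v^{\mathsf T}\Xi v=\int_0^\lambda|\Pi_t(v_iI\{t<t_i\})_i|^2\,dt\le\lambda|v|^2$.
- If $t_i\le t_j$, then $\Xi_{ij}$ is the $(i,j)$ entry of $(\Gamma-(\lambda-t_i)I)_+$, whose $i$th row has squared length at most $r_i$. So $\|\Xi\|_F^2\le2\|\Gamma\|_F^2$.
- By (S1), $\operatorname{var}\sum_i(Z_i-Y_i)\le\sum_i(\lambda-t_i)\le2\|\Gamma\|_F^2$. So $\sum_{i,j}\Xi_{ij}\le9\sigma^2$.

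Represent $Y$ as $\Xi^{1/2}g$ and let $F(g)=\sum_i\tilde f(Y_i)$. By (F2),
$$\mathbb E|\nabla F|^2=\sum_{i,j}\Xi_{ij}\,\mathbb E[\tilde f'(Y_i)\tilde f'(Y_j)]\le\big(\mathbb E\tilde f'(Y_1)\big)^2\sum_{i,j}\Xi_{ij}+2\|\Xi\|_F^2\le13\sigma^2.$$
The Hessian $\Xi^{1/2}\operatorname{diag}(\tilde f''(Y_i))\,\Xi^{1/2}$ has norm at most $\lambda$, so $|\nabla F|$ is $\lambda$-Lipschitz. Applying (F1) to $F$ and then to $|\nabla F|$ gives $\|F-\mathbb EF\|_p\le C\sqrt p\,(\sigma+\sqrt p\,\lambda)$.

If $f$ is even, then $\mathbb E\tilde f'(Y_1)=0$, and so $\mathbb E|\nabla F|^2\le4\|\Gamma\|_F^2$. ∎

### S.2.2 Locating the BH threshold

The next lemma is deterministic and applies to any $m$ $p$-values.

**Lemma S.2.** *There is a constant $C_1$ with the following property. Let $d>0$ and $t_j=\tau_*+jd$ for $j\in\mathbb Z$. If $|\hat G(t_j)-G(t_j)|\le d(1+\kappa|j|/2)$ whenever $t_j\in[a,b]$, then $|\hat\tau-\tau_*|\le C_1d$.*

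*Proof.* Choose an integer $J$ with $\kappa J/2>1+1/q$, and let $C_1=J/\min\{\tau_*-a,b-q\}$. We may assume $C_1d<1$. Then $t_{-J}\ge a$, and (2) gives $\hat G(t_{-J})-t_{-J}/q\ge d(\kappa J/2-1)>0$. So $\hat\tau\ge t_{-J}$.

Suppose that $\hat\tau\in(t_{j-1},t_j]$ with $j\ge J$. Then $t_j\le q+d\le b$, and
$$0=\hat G(\hat\tau)-\hat\tau/q\le\hat G(t_j)-t_j/q+d/q\le d(1+1/q-\kappa j/2)<0,$$
a contradiction. Hence $|\hat\tau-\tau_*|\le Jd\le C_1d$. ∎

### S.2.3 Proof of (4)

With $I_i=I\{Z_i\ge z_t-r\mu\}$,
$$m\hat F_r(t)=\sum_i\big(I\{H_i=r\}-\pi_r\big)I_i+\pi_r\sum_iI_i.\tag{S2}$$
By (F3), applied given $Z$, the first sum has $L^p$ norm at most $C\min\{m,\sqrt{pm}\}\le CmB(p)$. Center the second sum and choose $S$ to attain $B(p)$. The terms outside $S$ contribute at most $|S^c|$, and Lemma S.1 bounds the rest. So $\|D_r(t)\|_p\le CB(p)$, and by Markov's inequality
$$\Pr\big(|D_r(t)|>CB(p)\big)\le e^{-p}\qquad(p\ge2).$$

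Let $d=C_2B(x)$, with $C_2$ a large constant, and let $t_j=\tau_*+jd$. Apply the last bound at $t_j$ with $p=(|j|+3)x$, using $B(p)\le(|j|+3)B(x)$. Outside an event of probability at most $2\sum_{j\in\mathbb Z}e^{-(|j|+3)x}\le e^{-x}$, we get
$$|D_0(t_j)|+|D_1(t_j)|\le d(1+\kappa|j|/2)\quad\text{for all }t_j\in[a,b].$$
Lemma S.2 then gives $|\hat\tau-\tau_*|\le C_1d$.

If $(C_1+1)d\ge\min\{\tau_*-a,b-q\}$, then $B(x)\ge c$ and (4) is trivial. Otherwise $\hat\tau$ lies between two adjacent grid points in $[a,b]$ with $|j|\le C_1+1$. Since $\hat F_0$ is monotone and $F_0$ is 1-Lipschitz, $|D_0(\hat\tau)|\le Cd$. Now (1) and $\hat\tau\ge a$ give (4). ∎

## S.3 Proof of the lower bound in Theorem 3.1

The proof has three steps:

1. finding conditions under which a deterministic shift of $Z$ raises the FDP;
2. constructing a random shift whose effect is of order $B(x)$ and whose relative entropy is $O(x)$;
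3. rescaling that shift so that the conditions hold, and changing measure.

Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. For $h\in\mathbb R^m$ define
$$\gamma_1(h)=\frac1m\sum_i\chi(h_i),\qquad\gamma_2(h)=\frac1m\sum_i\chi(h_i)^2,\qquad\gamma(h)=|\gamma_1(h)|+\gamma_2(h)\le2.$$
Let $\mathrm{FDP}^h$ be the FDP when $Z$ is replaced by $Z+h$.

### S.3.1 The effect of a deterministic shift

**Lemma S.3.** *There are constants $\epsilon_0,c_0>0$ with the following property. Suppose that $h\in\mathbb R^m$ and $S\subseteq[m]$ satisfy*

(a) $\sum_i\min\{|h_i|,1/|h_i|\}\le\epsilon_0m$,

(b) $\sum_{i\notin S}\min\{1,1/|h_i|\}\le\epsilon_0m\gamma(h)$,

(c) $\sqrt m+\sigma(S)\le\epsilon_0m\gamma(h)$.

*Then $\Pr\big(\mathrm{FDP}^{\pm h}\ge\pi_0q+c_0\gamma(h)\big)\ge1/2$ for at least one choice of sign.*

*Proof.* Write $\gamma=\gamma(h)$, which is positive by (c). In this proof $\hat F_r$, $\hat G$ and $\hat\tau$ are computed from the shifted data, while $F_r$, $G$ and $\tau_*$ are unchanged. No constant depends on $\epsilon_0\le1$, which we choose last.

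**Means.** We have $\mathbb ED_r(t)=\pi_r\Delta(z_t-r\mu)$, where
$$\Delta(z)=\frac1m\sum_i\big(\bar\Phi(z-h_i)-\bar\Phi(z)\big).$$
Write $\Delta=\Delta^++\Delta^-$ for the parts that are even and odd under $h\mapsto-h$. The hypotheses are invariant under this map, so we may assume that $\Delta^-(z_{\tau_*})\ge0$.

For all $z$ and $u$, $|\bar\Phi(z-u)-\bar\Phi(z)-\varphi(z)\chi(u)|\le2\chi(u)^2$. This is Taylor's theorem when $|u|\le1$ and is trivial otherwise. Therefore
$$|\Delta(z)|\le2\gamma,\qquad|\Delta^+(z)|\le2\gamma_2,\qquad|\Delta^-(z)-\varphi(z)\gamma_1|\le2\gamma_2.\tag{S3}$$
Next, the identity
$$\tfrac12\{\bar\Phi(z-u)+\bar\Phi(z+u)\}-\bar\Phi(z)=\varphi(z)\int_0^{|u|}e^{-v^2/2}\sinh(zv)\,dv$$
gives
$$\Delta^+(z)\ge z\varphi(z)\gamma_2/4\qquad(z\ge0).\tag{S4}$$
Finally, $|\varphi(z+u)-\varphi(z-u)|\le C\min\{|u|,1/|u|\}$ for $z\in[0,z_a]$. By (a), $\Delta^-$ is therefore $C\epsilon_0$-Lipschitz on $[0,z_a]$.

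Since $q<1/2$, (S4) gives $\Delta^+(z_t)\ge c\gamma_2$ for $t\in[a,q]$. By (S3), $\varphi(z_{\tau_*})|\gamma_1|\le\Delta^-(z_{\tau_*})+2\gamma_2$. So there is a constant $c_1>0$ such that, for $t\in[a,q]$,
$$\Delta(z_t)\ge c\gamma_2+\Delta^-(z_{\tau_*})-C\epsilon_0|t-\tau_*|\ge4c_1\gamma-C\epsilon_0|t-\tau_*|.\tag{S5}$$
Both $z_a$ and $z_a-\mu$ lie in $[0,z_a]$, where $\Delta^+\ge0$ and $\Delta^-\ge-C\epsilon_0$. Hence
$$\mathbb E\hat G(a)-a/q\ge\psi(a)-C\epsilon_0.\tag{S6}$$

**Variances.** Let $t\in[a,b]$, so that $z=z_t-r\mu$ lies in a fixed bounded interval. Use (S2) with $I_i=I\{Z_i\ge z-h_i\}$. The first sum there has standard deviation at most $\sqrt m$. For $i\notin S$ we use
$$\operatorname{sd}(I_i)\le\bar\Phi(|z-h_i|)^{1/2}\le C\min\{1,1/|h_i|\}.$$
For the remaining terms, (F2) and $|\varphi(z-u)-\varphi(z)|\le|\chi(u)|$ give
$$\operatorname{sd}\Big(\sum_{i\in S}I_i\Big)\le\Big|\sum_{i\in S}\varphi(z-h_i)\mathbf e_i\Big|+\|\Gamma_S\|_F\le2\sigma(S)+\sqrt{\lambda(S)\,m\gamma}.$$
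By (b), (c) and $\lambda(S)\le\sigma(S)$, we conclude that
$$\operatorname{var}D_r(t)\le C\epsilon_0\gamma^2\qquad(t\in[a,b]).\tag{S7}$$

**The threshold.** Take $d=4\gamma$ in Lemma S.2. By (S3), $|\mathbb E\hat G-G|\le d/2$. By (S7) and Chebyshev's inequality, the hypothesis of that lemma fails with probability at most $\sum_jC\epsilon_0(1+\kappa|j|)^{-2}\le C\epsilon_0$. For small $\epsilon_0$, (S6) and (S7) also give $\Pr(\hat G(a)<a/q)\le C\epsilon_0$. So, with probability at least $1-C\epsilon_0$,
$$\hat\tau\in\mathcal I:=[a,q]\cap[\tau_*-4C_1\gamma,\ \tau_*+4C_1\gamma].$$

**The FDP.** For small $\epsilon_0$, (S5) gives $\mathbb ED_0\ge3\pi_0c_1\gamma$ on $\mathcal I$. Place a grid of mesh $c_1\gamma$ in $\mathcal I$, starting at its left endpoint. It has at most $8C_1/c_1+1$ points. By (S7), with probability at least $1-C\epsilon_0$ we have $D_0\ge2\pi_0c_1\gamma$ at all of them. Monotonicity of $\hat F_0$ then gives $D_0\ge\pi_0c_1\gamma$ throughout $\mathcal I$.

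When both events occur, (1) and $\hat\tau\le q$ give $\mathrm{FDP}^h-\pi_0q\ge\pi_0c_1\gamma$. Choose $\epsilon_0$ so that the total failure probability is at most $1/2$. ∎

### S.3.2 Constructing a random shift

**Lemma S.4.** *There is an absolute constant $c_2>0$ with the following property. For every $x\ge1$ there are a set $S\subseteq[m]$ and a centered Gaussian vector $U$, independent of $g$, such that $\eta_i=\langle\mathbf e_i,U\rangle$ satisfy:*

(i) *$\operatorname{var}\eta_i>1$ for $i\notin S$;*

(ii) *with probability at least $7/10$, simultaneously for all $s\ge1$,*
$$m\gamma(s\eta)\ge c_2\big(|S^c|+\sqrt x\,\sigma(S)+x\lambda(S)\big);$$

(iii) *for $s\ge1$, the law of $g+sU$ has relative entropy at most $2s^4x$ with respect to that of $g$.*

*Proof.* **The set.** Among positive semidefinite matrices $K$ with $\operatorname{tr}K\le x$, choose one that maximizes
$$\sum_i\frac{v_i}{1+v_i},\qquad v_i=\mathbf e_i^{\mathsf T}K\mathbf e_i.$$
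Let $A>0$ be the maximum, and let $S=\{i:v_i\le1\}$. For a unit vector $w$, the derivative of the objective in the direction $xww^{\mathsf T}-K$ is nonpositive. That is,
$$x\sum_i\frac{\langle\mathbf e_i,w\rangle^2}{(1+v_i)^2}\le\sum_i\frac{v_i}{(1+v_i)^2}\le A.$$
Together with the definition of $S$, this gives
$$x\lambda(S)\le4A,\qquad|S^c|\le2A,\qquad\sum_{i\in S}v_i\le2A.\tag{S8}$$
Put $T=T_S$, $\bar{\mathbf e}=\sum_{i\in S}\mathbf e_i$ and $A'=A+\sqrt x\,\|T\|_F$. By (3) and (S8),
$$|S^c|+\sqrt x\,\sigma(S)+x\lambda(S)\le6A'+\sqrt x\,|\bar{\mathbf e}|.\tag{S9}$$

**The shift.** Let $U=U_1+U_2+U_3$, where the summands are independent centered Gaussian vectors with covariance matrices
$$K,\qquad x\,\bar{\mathbf e}\bar{\mathbf e}^{\mathsf T}/|\bar{\mathbf e}|^2,\qquad\sqrt x\,T/\|T\|_F,$$
and $0/0=0$. Then $\operatorname{var}\eta_i\ge v_i$, which proves (i). By (S8),
$$\sum_{i\in S}\operatorname{var}\eta_i\le2A+x\lambda(S)+\sqrt x\,\|T\|_F\le6A',\qquad\operatorname{var}\sum_{i\in S}\eta_i\ge x|\bar{\mathbf e}|^2.\tag{S10}$$

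Let $\omega_i=\min\{1,\operatorname{var}\eta_i\}$. We claim that $\sum_i\omega_i\ge A'/5$. Certainly $\sum_i\omega_i\ge A$, which suffices if $\sqrt x\,\|T\|_F\le4A$. Otherwise $\sqrt x\,\|T\|_F>4A\ge x\lambda(S)$, so the covariance matrix of $U_3$ has norm less than one. In that case
$$\sum_i\omega_i\ge\sum_{i\in S}\operatorname{var}\langle\mathbf e_i,U_3\rangle=\sqrt x\,\|T\|_F\ge4A'/5.$$

**Proof of (ii).** A centered Gaussian variable is less than $\delta$ standard deviations from zero with probability at most $\delta$. By Markov's inequality, with probability at least $9/10$ the indices with $|\eta_i|<\operatorname{sd}(\eta_i)/20$ carry at most half of $\sum_i\omega_i$. Every other index has $\chi(\eta_i)^2\ge\omega_i/400$. Using also (S10), each of the events
$$\sum_i\chi(\eta_i)^2\ge\frac{A'}{4000},\qquad\sum_{i\in S}\eta_i^2\le60A',\qquad\Big|\sum_{i\in S}\eta_i\Big|\ge\frac{\sqrt x\,|\bar{\mathbf e}|}{10}$$
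has probability at least $9/10$.

Suppose that all three occur. Let $s\ge1$ and write $\gamma=\gamma(s\eta)$. The first event gives
$$m\gamma\ge m\gamma_2(s\eta)\ge A'/4000.\tag{S11}$$
Since $|\eta_i-\chi(s\eta_i)/s|\le|\eta_i|\,|\chi(s\eta_i)|$, the other two give
$$\frac{\sqrt x\,|\bar{\mathbf e}|}{10}\le\Big|\sum_{i\in S}\chi(s\eta_i)\Big|+\sqrt{60A'm\gamma}\le m\gamma+2A+\sqrt{60A'm\gamma}\le Cm\gamma.$$
With (S9) and (S11), this proves (ii).

**Proof of (iii).** For positive semidefinite $R$, the inequality $u-\log(1+u)\le u^2/2$ gives
$$\mathrm{KL}\big(\mathcal N(v,I+R)\,\|\,\mathcal N(0,I)\big)\le|v|^2/2+\|R\|_F^2/4.$$
Given $U_1$ and $U_2$, apply this with $v=s(U_1+U_2)$ and $R=s^2\sqrt x\,T/\|T\|_F$. By convexity, the relative entropy in (iii) is at most $s^2x+s^4x/4$. ∎

### S.3.3 Proof of (5)

Let $n$ and $x_0$ be large constants, and first suppose that $x_0\le x\le m$. Take $S$, $U$ and $\eta$ from Lemma S.4. Let $\log s$ be uniform on $[n,2n]$, independently of everything else, and put $h=s\eta$.

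Averaging over $s$ gives, for every $i$,
$$\mathbb E\min\{|h_i|,1/|h_i|\}\le\frac1n\int_{\mathbb R}e^{-|u|}\,du=\frac2n.$$
For $i\notin S$, Lemma S.4(i) gives
$$\mathbb E\min\{1,1/|h_i|\}\le\Pr(|\eta_i|\le e^{-n/2})+e^{-n/2}\le2e^{-n/2}.$$
So, with probability at least $1/2$, the event of Lemma S.4(ii) occurs together with
$$\sum_i\min\{|h_i|,1/|h_i|\}\le20m/n,\qquad\sum_{i\notin S}\min\{1,1/|h_i|\}\le20e^{-n/2}|S^c|.$$
On this event, $m\gamma(h)/c_2$ is at least as large as each of $|S^c|$, $\sqrt x\,\sigma(S)$ and $mB(x)$. Also $mB(x)\ge\sqrt{xm}$. Conditions (a) and (b) of Lemma S.3 therefore hold once $n$ is large enough, and (c) holds once $x_0$ is. These choices depend only on $\epsilon_0$ and $c_2$.

Let $E$ be the event $\{\mathrm{FDP}\ge\pi_0q+c_0c_2B(x)\}$, and let $p(h)$ be its probability under the fixed shift $h$. By Lemma S.3, $p(h)+p(-h)\ge1/2$ with probability at least $1/2$. The law of $h$ is symmetric, so $\mathbb Ep(h)\ge1/8$.

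Represent $Z_i$ as $\langle\mathbf e_i,g\rangle$. Shifting $Z$ by $h$ is the same as replacing $g$ by $g+sU$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(g,H)$ and $(g+sU,H)$. We have shown that $\mathbb Q(E)\ge1/8$. By Lemma S.4(iii) and convexity, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le2e^{8n}x$. Hence (F4) gives
$$\mathbb P(E)\ge\exp\{-8(2e^{8n}x+\log2)\}\ge e^{-Cx}.$$

It remains to remove the restriction $x_0\le x\le m$. If $m\ge x_0$ and $x\ge1$, apply the result at $x'=\min\{m,\max\{x,x_0\}\}$. This value satisfies $x'\le x_0x$, and $B(x')\ge B(x)$ because $B$ is nondecreasing and $B(m)=1$.

If $m<x_0$, then with probability at least $\pi_0^{x_0}q/x_0$ all hypotheses are null and $P_1\le q/m$. In that case $\mathrm{FDP}=1$, and (5) follows from $B\le1$. ∎

## S.4 Proof of Theorem 3.2

Replace $\sigma(S)$ by $\|\Gamma_S\|_F$ and $\gamma$ by $\gamma_2$ throughout, and let $F_r$ be the mean of $\hat F_r$ in the unshifted two-sided model. We check each step in which the model enters.

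**The threshold.** We still have $F_0(t)=\pi_0t$. The derivative $G'(t)=\pi_0+\pi_1e^{-\mu^2/2}\cosh(\mu z_{t/2})$ again decreases from $+\infty$. So (1), (2) and Lemma S.2 hold. The proof of Proposition 2.1(i) is unchanged.

**The upper bound.** Let $z=z_{t/2}$. Given $Z$, the summands of $m\hat F_r(t)$ are independent Bernoulli variables with means $f(Z_i)$, where
$$f(u)=\frac{\pi_r}2\big(I\{|u+r\mu|\ge z\}+I\{|u-r\mu|\ge z\}\big).$$
In place of (S2), split $m\hat F_r(t)$ into a conditionally centered sum and $\sum_if(Z_i)$. The function $f$ is even, so Section S.2.3 applies with the second assertion of Lemma S.1.

**Means in Lemma S.3.** Under the shift $h$,
$$\mathbb ED_r(t)=\pi_r\{\Delta^+(z-r\mu)+\Delta^+(z+r\mu)\}.$$
By (S3), $|\mathbb E\hat G-G|\le4\gamma_2$, so we take $d=8\gamma_2$. Since $z_{q/2}>0$ for every $q<1$, (S4) gives $\mathbb ED_0\ge c\gamma_2$ on $[a,q]$. Since $z_{a/2}\ge\mu$, it also gives $\mathbb E\hat G(a)\ge G(a)$. These replace (S5) and (S6).

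**Variances in Lemma S.3.** For $t\in[a,b]$, the function $f$ is constant outside a fixed bounded interval. Hence $\operatorname{sd}f(Z_i+h_i)\le C\min\{1,1/|h_i|\}$. The function $k(u)=\mathbb Ef(Z_1+u)$ is even, with $|k'|,|k''|\le1$. So $|\mathbb E[Z_if(Z_i+h_i)]|=|k'(h_i)|\le|\chi(h_i)|$, and (F2) gives
$$\operatorname{sd}\Big(\sum_{i\in S}f(Z_i+h_i)\Big)\le\sqrt{\lambda(S)\,m\gamma_2}+\|\Gamma_S\|_F.$$
This yields (S7), and the rest of the proof of Lemma S.3 is the same.

**The random shift.** By (S8), $|S^c|+\sqrt x\,\|\Gamma_S\|_F+x\lambda(S)\le6A'$. Lemma S.4(ii) therefore follows from (S11) alone, and Section S.3.3 applies without change. ∎
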